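# Lognormal Tails Are the Threshold for Infinite Diameter Confidence Sets in Hedges' Publication Bias Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection models correct a meta-analysis for publication bias by combining an effect size distribution with a probability of publication. For normal effect sizes and Hedges' step function, Moss showed that every confidence set for the mean effect size or the heterogeneity has infinite diameter with positive probability. We ask whether another effect size distribution would remove the problem. For the mean effect size it persists under every distribution whose right tail is lognormal or lighter, and for the heterogeneity under every tail lighter than exponential. Both thresholds are sharp. For distributions with a regularly varying hazard rate, we give a necessary and sufficient condition that also covers continuous selection functions. With Student's *t* effect sizes, two studies suffice for a confidence interval of finite expected length.

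## 1 Introduction

A meta-analysis can only combine the studies that reach print, and significant results reach print more often than others. Selection models correct for this by describing both the studies that were carried out and the filter they had to pass. In the model of Hedges (1992), the true effect sizes are normal with mean $\theta$ and standard deviation $\tau$, and the probability of publication is a step function of the *p*-value.

The likelihood of this model can have a long ridge (McShane et al., 2016). Moss (2022) proved that no method of inference escapes it: every confidence set for $\theta$ or $\tau$ is unbounded with positive probability. His proof combines the theorem of Gleser and Hwang (1987; see also Dufour, 1997) with the fact that truncated normal densities can converge to an exponential density (cf. del Castillo, 1994). It uses both the normality and the steps. Moss expected that the result would not extend to continuous selection functions, and named the probit function of Copas (2013) and the one-parameter functions of Preston et al. (2004).

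Normality of the true effect sizes is only a convention. Skewed and heavy-tailed alternatives are in use (Baker & Jackson, 2008; Lee & Thompson, 2008), also together with step functions (Andrews & Kasy, 2019). Can an analyst get rid of the infinite confidence sets by changing the effect size distribution? We know of no earlier work on this question. One might expect the problem to persist throughout the Gumbel domain of attraction, where exceedances over a high threshold are asymptotically exponential (Balkema & de Haan, 1974).

We show that the dividing line runs inside that domain, at the lognormal distribution. Moss's conclusion for $\theta$ holds whenever the right tail is lognormal or lighter, with no assumption of smoothness or shape, and it does not follow from any weaker tail bound. For $\tau$ the line is at the exponential distribution. The steps are inessential. If the probability of publishing a study with *z*-value $-y$ decays like $\exp(-y^p)$, where $1<p\le2$, the critical tail for $\theta$ is $\exp\{-(\log u)^q\}$, where $1/p+1/q=1$. Moss's expectation turns out to be correct for the functions of Preston et al. and incorrect for the probit.

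## 2 Selection models with a general effect size distribution

Let $U$ be a random variable with a known distribution, and write
$$S(u)=P(U>u),\qquad H(u)=-\log S(u)\in[0,\infty].$$
Our only standing assumption is $S(0)>0$. A study with known standard error $\sigma>0$ has true effect size $\mu$ and estimate $X$, where
$$\mu=\theta+\tau U,\qquad X=\mu+\sigma Z.$$
Here $Z$ is standard normal and independent of $U$, while $\theta\in\mathbb R$ and $\tau\ge0$ are unknown. If $EU=0$, then $\theta$ is the mean effect size.

The study is published with probability $w(X/\sigma)$. A *selection function* $w:\mathbb R\to[0,1]$ is non-decreasing and not identically zero, so it favours small one-sided *p*-values. A study with true effect size $m$ is published with probability $W(m/\sigma)$, where $W(y)=Ew(y+Z)$. The function $W$ is positive and non-decreasing, and
$$\tfrac12w(-y)\le W(-y)\le w(-y/2)+\Phi(-y/2).\tag{2.1}$$

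Let $\phi_\sigma$ be the density of $\sigma Z$. Given $\mu=m$, a published estimate has density
$$f_\sigma(x\mid m)=\frac{w(x/\sigma)\phi_\sigma(x-m)}{W(m/\sigma)}.$$
Its unconditional density is
$$f_\sigma(x;\theta,\tau,w)=\frac{w(x/\sigma)E\phi_\sigma(x-\mu)}{EW(\mu/\sigma)}=\frac{E[f_\sigma(x\mid\mu)W(\mu/\sigma)]}{EW(\mu/\sigma)}.\tag{2.2}$$
We observe independent published estimates $x_1,\dots,x_N$ with standard errors $\sigma_1,\dots,\sigma_N$. The selection function is an unknown member of a class $\mathcal W$.

**Definition 1.** A member $w$ of $\mathcal W$ has *minimal support* if every member of $\mathcal W$ is positive wherever $w$ is. A number $z$ is a *regular point* if there are $\delta>0$ and $C<\infty$ such that $w(z)\le Cw(z-\delta)$ for all $w\in\mathcal W$. The class is *regular* if almost every $z$ is a regular point and $\mathcal W$ has a pointwise smallest member $w_*$. We then write $W_*(y)=Ew_*(y+Z)$.

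**Example 2.** In *Hedges' model* there are known cutoffs $\infty=c_0>c_1>\dots>c_K=-\infty$, with $K\ge2$. The selection function equals $\rho_l$ when $c_l\le z<c_{l-1}$, where $1=\rho_1\ge\dots\ge\rho_K\ge0$ are unknown. We use this name whatever the distribution of $U$. The class is regular, as $w_*(z)=1[z\ge c_1]$ and every point but the cutoffs is regular.

A class with one member $w$ is also regular, since only $\inf\{z:w(z)>0\}$ can fail to be a regular point. In the probit family $\Phi(a+bz)$ and the logistic family $(1+e^{-a-bz})^{-1}$, with $a\in\mathbb R$ and $b>0$ unknown, every member has minimal support.

## 3 Confidence sets of infinite and finite diameter

We use the conventions of Moss (2022). A confidence set for $\theta$ of level $\alpha\in(0,1)$ is a family of rejection sets $\mathcal R(t)\subseteq\mathbb R^N$ such that $P_{\theta,\tau,w}(\mathcal R(\theta))\le\alpha$ for all parameter values. Its *diameter*, assumed measurable, is
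$$D(x)=\sup\{|t|:x\notin\mathcal R(t)\},$$
with $\sup\emptyset=0$. Thus $D=\infty$ exactly when the set of accepted values is unbounded. The definitions for $\tau$ are the same.

**Definition 3.** The model is in the *Gleser–Hwang class for $\theta$* if, for all $N$, $\sigma_1,\dots,\sigma_N$ and $\alpha$, every confidence set for $\theta$ has $P(D=\infty)>0$ for every $P$ in the model. It *admits finite confidence sets for $\theta$* if, for all $N$, $\sigma_1,\dots,\sigma_N$ and $\alpha$, some confidence set for $\theta$ has $D<\infty$ almost everywhere. We use the same terms for $\tau$.

The name of the class comes from Berger et al. (1999). Moss (2022, Theorem 8) says that Hedges' model with normal $U$ is in the class for both parameters.

The following heuristic shows where the lognormal comes from. Suppose $\theta=-M$ is very negative. A study can become significant through sampling error, with probability about $\exp(-M^2/2\sigma^2)$, and it then lands just above the cutoff. It can also become significant because its true effect size is positive, which has probability $e^{-H(u)}$, where $u=M/\tau$. Such studies overshoot the cutoff by about $M/(uH'(u))$. The published literature looks ordinary only if the second kind dominates and the overshoot is of order one. This requires $H(u)\lesssim(uH'(u))^2$, which for $H(u)=(\log u)^q$ means $q\ge2$.

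For an arbitrary $U$ there need not be an exponential limit. We therefore use a variant of the Gleser–Hwang argument that needs no limiting density. It is proved in the appendix.

**Lemma 4.** *Let $w\in\mathcal W$ have minimal support. Suppose that for all $\eta,\sigma>0$ there are $R>0$ and a sequence $(\theta_n,\tau_n)$ with $|\theta_n|\to\infty$ such that $\mu_n=\theta_n+\tau_nU$ satisfies*
$$E[W(\mu_n/\sigma);\,\mu_n<-R]+P(\mu_n>R)\le\eta P(\mu_n\ge0).\tag{3.1}$$
*Then the model is in the Gleser–Hwang class for $\theta$. The same holds for $\tau$ if $|\theta_n|\to\infty$ is replaced by $\tau_n\to\infty$.*

For $1\le p\le2$ and $1/p+1/q=1$, consider the tail condition
$$\begin{aligned}&\limsup_{u\to\infty}H(u)/(\log u)^q>0&&\text{if }p>1,\\&\limsup_{u\to\infty}H(u)/u^\epsilon>0\ \text{ for some }\epsilon>0&&\text{if }p=1.\end{aligned}\tag{3.2}$$
When $p=2$, it holds for every tail that is lognormal or lighter. The next lemma finds places in such a tail where the quantiles are well spaced, however irregular the distribution is elsewhere. The proof is again in the appendix.

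**Lemma 5.** *Assume (3.2). Let $\Lambda>H(0)$ and $u_j=\inf\{u:H(u)\ge j\Lambda\}$ for $j\ge1$. There are $c\in(0,1]$ and a sequence of pairs $(j,s)$, with $s>0$, along which $u_j/s\to\infty$ and*
$$u_{j+1}\le u_j+s,\qquad u_{j-l}\le u_j-c\,l^{1/p}s\quad(1\le l<j).\tag{3.3}$$
*If $\limsup_{u\to\infty}H(u)/u=\infty$, the sequence can be chosen so that $s\to0$ too.*

**Theorem 6.** *Let $U$ have any distribution with $S(0)>0$. Suppose some $w\in\mathcal W$ of minimal support satisfies $w(-y)=O(e^{-by^p})$ as $y\to\infty$, where $b>0$ and $1\le p\le2$.*

*(i) If (3.2) holds, the model is in the Gleser–Hwang class for $\theta$.*

*(ii) If $\limsup_{u\to\infty}H(u)/u=\infty$, it is in the Gleser–Hwang class for $\tau$ as well.*

*Proof.* By (2.1), after decreasing $b$, we have $W(-y)\le Ce^{-by^p}$ for all $y\ge0$. Fix $\eta,\sigma>0$, choose $\Lambda>H(0)$ with $e^{-\Lambda}\le\eta/2$, and take $(j,s)$ from Lemma 5. For an $R$ to be chosen, put $\tau=R/s$ and $\theta=-\tau u_j$, so that $\mu=R(U-u_j)/s$.

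Every quantile satisfies $P(U>u_j)\le e^{-j\Lambda}\le P(U\ge u_j)$. Hence $P(\mu\ge0)\ge e^{-j\Lambda}$, and (3.3) gives
$$P(\mu>R)\le e^{-\Lambda}P(\mu\ge0),\qquad P(\mu>-cRl^{1/p})\le e^{l\Lambda}P(\mu\ge0)$$
for $1\le l<j$. The second inequality also holds for $l\ge j$, since its right side is then at least $1$. The intervals $(-cR(l+1)^{1/p},-cRl^{1/p}]$, $l\ge1$, cover $(-\infty,-R)$. Therefore
$$E[W(\mu/\sigma);\,\mu<-R]\le P(\mu\ge0)\sum_{l\ge1}C\exp\{-b(cR/\sigma)^pl+(l+1)\Lambda\}.$$
The sum does not depend on $(j,s)$, and it is at most $\eta/2$ when $R$ is large. Fix such an $R$. Then (3.1) holds along the sequence, and $|\theta|=Ru_j/s\to\infty$. In case (ii) we also have $\tau=R/s\to\infty$. Now apply Lemma 4. ∎

Theorem 6 applies with $p=2$ to Hedges' model and the probit family, and with $p=1$ to the logistic family. Moss's theorem is the case of steps and a normal $U$.

For the converse we need two more lemmas, both proved in the appendix. The first uses likelihood ratio confidence sets of the kind studied by Robbins (1970) and Wasserman et al. (2020).

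**Lemma 7.** *Suppose that, for every $\sigma$ and almost every $x$, $f_\sigma(x;\theta,\tau,w)\to0$ as $|\theta|\to\infty$, uniformly in the other parameters. Then the model admits finite confidence sets for $\theta$. The same holds with $\tau$ in place of $\theta$.*

**Lemma 8.** *Let $\mathcal W$ be regular and let $x/\sigma$ be a regular point. Then $f_\sigma(x;\theta,\tau,w)$ is bounded in $(\theta,\tau,w)$. For every $\epsilon>0$ there is an $R>0$ such that, for all $(\theta,\tau,w)$,*
$$f_\sigma(x;\theta,\tau,w)\le\epsilon+\frac{P(|\mu|\le R)}{\sigma EW_*(\mu/\sigma)}.$$

We say that $U$ has a *regularly varying hazard rate* if $S$ is continuous and positive on $\mathbb R$ and, for large $u$, $H$ is an integral of a positive function $h$ such that $h(vu)/h(u)\to v^\gamma$ as $u\to\infty$, for some real $\gamma$ and all $v>0$. This convergence is automatically uniform for $v$ in compact subsets of $(0,\infty)$ (Bingham et al., 1987, Theorem 1.5.2). The normal, logistic, Laplace, gamma, Weibull, lognormal and Student distributions all qualify. Put $k(u)=uh(u)$.

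**Theorem 9.** *Let $\mathcal W$ be regular and let $U$ have a regularly varying hazard rate. Consider the conditions*

*(A) $w_*(-y)=O(e^{-by})$ as $y\to\infty$, for some $b>0$;*

*(B) $\liminf_{u\to\infty}W_*(-Ck(u))/S(u)<\infty$ for some $C>0$;*

*(T) $\limsup_{u\to\infty}h(u)=\infty$.*

*If (A) and (B) hold, the model is in the Gleser–Hwang class for $\theta$. Otherwise it admits finite confidence sets for $\theta$. If (A) and (T) hold, the model is in the Gleser–Hwang class for $\tau$. Otherwise it admits finite confidence sets for $\tau$.*

*Proof.* We start with a tail estimate. Suppose $\theta_n=-M_n$ and $\tau_n>0$, where $M_n\to\infty$ and $u_n=M_n/\tau_n\to\infty$. Define
$$\lambda_n=\frac{h(u_n)}{\tau_n}=\frac{k(u_n)}{M_n},\qquad T_n(m)=\frac{P(\mu_n>m)}{S(u_n)},$$
and note that $S(u_n)=P(\mu_n\ge0)$. For large $n$ and $m\ge-M_n/2$,
$$\log T_n(m)=-\lambda_n\int_0^m\frac{h(u_n(1+t/M_n))}{h(u_n)}\,dt.$$
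By uniform convergence there is a constant $L$, depending only on $h$, such that
$$\log T_n(m)=-\lambda_nm(1+o(1))\quad\text{for each fixed }m,\tag{3.4}$$
$$T_n(-y)\le e^{L\lambda_ny}\quad\text{for }0\le y\le M_n/2\text{ and large }n.\tag{3.5}$$

*Infinite diameter.* Assume (A) and (B), and take $u_n\to\infty$ with $W_*(-Ck(u_n))=O(S(u_n))$. Then $k(u_n)\to\infty$, because $W_*$ is positive and non-decreasing. The points $u_n'=u_n(1-k(u_n)^{-1/2})$ satisfy
$$k(u_n')\sim k(u_n),\qquad H(u_n)-H(u_n')\sim k(u_n)^{1/2}\to\infty.$$
Replacing $u_n$ by $u_n'$ and $C$ by $2C$, we may assume that $W_*(-Ck(u_n))=o(S(u_n))$.

By (A) and (2.1), we have $W_*(-y)\le C_1e^{-by}$ for $y\ge0$, after decreasing $b$. Given $\sigma$, choose $\lambda>0$ so small that $L\lambda<b/\sigma$ and $2\lambda\sigma C\le1$. Put
$$\theta_n=-k(u_n)/\lambda,\qquad\tau_n=h(u_n)/\lambda.\tag{3.6}$$
Then $\lambda_n=\lambda$ and $M_n\to\infty$. Let $R$ be a positive integer. Split the event $\mu_n<-R$ at $-M_n/2$, and divide its upper part into unit intervals. By (3.5), the left side of (3.1) for $w_*$, divided by $P(\mu_n\ge0)$, is at most
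$$\frac{W_*(-M_n/2\sigma)}{S(u_n)}+\sum_{l\ge R}C_1e^{-bl/\sigma+L\lambda(l+1)}+T_n(R).$$
The first term tends to $0$, since $M_n/2\sigma\ge Ck(u_n)$. The second is the tail of a convergent series, and the third tends to $e^{-\lambda R}$. So (3.1) holds for a large $R$ and all large $n$, and Lemma 4 gives the claim for $\theta$.

For large $u$, $H(u)\ge\int_{u/2}^uh$ is at least a constant multiple of $uh(u)$. So (T) implies $\limsup H(u)/u=\infty$, and the claim for $\tau$ follows from Theorem 6(ii) with $p=1$.

*Finite diameter.* Let $x/\sigma$ be a regular point. Suppose $f_\sigma(x;\theta_n,\tau_n,w_n)$ stays bounded away from zero along a sequence with $|\theta_n|+\tau_n\to\infty$. By Lemma 7, it suffices to show that (A) and (B) then hold, and that (T) holds too if $\tau_n\to\infty$.

Lemma 8 gives $R,c>0$ with $cEW_*(\mu_n/\sigma)\le P(|\mu_n|\le R)$. In particular, this probability is positive, and
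$$cW_*(m/\sigma)P(\mu_n>m)\le P(|\mu_n|\le R)\quad\text{for all }m\text{ and }n.\tag{3.7}$$
The right side tends to $0$. Along subsequences with $\tau_n\to\infty$ this follows from the uniform continuity of $S$, and along subsequences with bounded $\tau_n$ it follows from $|\theta_n|\to\infty$. Hence $\tau_n>0$ for large $n$, as the probability is $0$ or $1$ when $\tau_n=0$.

Put $M_n=-\theta_n$ and $u_n=M_n/\tau_n$. Taking $m=0$ in (3.7) shows that $S(u_n)\to0$. Thus $u_n\to\infty$, and therefore $M_n\to\infty$. We may now use (3.4), and (3.7) becomes
$$cW_*(m/\sigma)T_n(m)\le T_n(-R)-T_n(R).\tag{3.8}$$
With $m=0$, this rules out $\lambda_n\to0$ along a subsequence. With $m=-2R$, it shows that
$$T_n(-2R)/T_n(-R)=\exp\{\lambda_nR(1+o(1))\}$$
is bounded. We can therefore pass to a subsequence on which $\lambda_n\to\lambda\in(0,\infty)$.

Letting $n\to\infty$ in (3.8) gives $cW_*(m/\sigma)\le e^{\lambda(R+m)}$ for all $m$. By (2.1), this proves (A). Taking $m=-M_n$ in (3.8) gives
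$$cW_*(-M_n/\sigma)S(0)\le T_n(-R)S(u_n)=O(S(u_n)).$$
Since $M_n\le2k(u_n)/\lambda$ for large $n$, this proves (B) with $C=2/(\lambda\sigma)$. Finally, $h(u_n)=\lambda_n\tau_n$, so $\tau_n\to\infty$ implies (T). ∎

Condition (B) is easy to check when $-\log W_*(-y)\asymp y^p$, meaning that the ratio stays between two positive constants as $y\to\infty$. Taking logarithms shows that (B) is then equivalent to
$$\limsup_{u\to\infty}\frac{k(u)^p}{H(u)}>0.\tag{3.9}$$
We have $p=2$ for Hedges' model and for a probit function, and $p=1$ for a logistic function. Table 1 lists the consequences.

**Table 1.** Infinite and finite confidence sets. "Infinite" means that the model is in the Gleser–Hwang class. The step heights are unknown. The probit and logistic coefficients are known in the "finite" entries, and may be unknown in the "infinite" entries.

| Effect size distribution | Order of $h(u)$ | $\theta$, step or probit selection | $\theta$, logistic selection | $\tau$, any of the three |
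|---|---|---|---|---|
| Normal | $u$ | infinite | infinite | infinite |
| Laplace, logistic, gamma | $1$ | infinite | infinite | finite |
| Weibull, shape $a<1$ | $u^{a-1}$ | infinite | infinite | finite |
| Lognormal | $(\log u)/u$ | infinite | finite | finite |
| $H(u)=(\log u)^a$, $1<a<2$ | $(\log u)^{a-1}/u$ | finite | finite | finite |
| Student's *t* | $1/u$ | finite | finite | finite |

The distributions in the fifth row lie in the Gumbel domain of attraction, yet they admit finite confidence sets. In fact, the thresholds of Theorem 6 for $p>1$ cannot be moved at all.

**Corollary 10.** *Let $\mathcal W$ be regular with $-\log W_*(-y)\asymp y^p$, where $1<p\le2$, and let $1/p+1/q=1$. For Hedges' model, $p=q=2$. Given a function $\psi\ge0$, consider the distributions with $S(u)\le e^{-\psi(u)}$ for all large $u$.*

*(i) All of them put the model in the Gleser–Hwang class for $\theta$ if and only if $\limsup_{u\to\infty}\psi(u)/(\log u)^q>0$.*

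*(ii) All of them put the model in the Gleser–Hwang class for $\tau$ if and only if $\limsup_{u\to\infty}\psi(u)/u=\infty$.*

*Proof.* Sufficiency follows from Theorem 6 and (2.1). If $\psi(u)=O(u)$, an exponential distribution with a large rate obeys the tail bound and violates (T). This proves (ii).

Suppose $\psi(u)=o((\log u)^q)$. Choose a bounded, positive, non-increasing function $\epsilon(t)\to0$ with $\psi(e^t)\le(t\epsilon(t))^q$ for large $t$. Put
$$\bar\epsilon(t)=\frac1t\int_0^t\epsilon,\qquad F(t)=\int_0^t\bar\epsilon.$$
The functions $\bar\epsilon(t)$ and $F(t)/t$ are non-increasing, while $t\bar\epsilon(t)$ and $F(t)$ are non-decreasing. Hence $F(t)\to\infty$, and both $\bar\epsilon(t+s)/\bar\epsilon(t)$ and $F(t+s)/F(t)$ tend to $1$ for fixed $s$. Moreover, $\bar\epsilon(t)\to0$ and $F(t)\ge t\epsilon(t)$.

Define $U$ by $H(u)=F(\log u)^q$ for $u\ge1$. It obeys the tail bound. Since $k(e^t)=qF(t)^{q-1}\bar\epsilon(t)$, its hazard rate is regularly varying with $\gamma=-1$. As $p(q-1)=q$,
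$$k(e^t)^p/H(e^t)=(q\bar\epsilon(t))^p\to0.$$
So (3.9) fails, and Theorem 9 gives finite confidence sets for $\theta$. ∎

The selection functions of Preston et al. (2004) are
$$e^{-\beta\Phi(-z)},\qquad e^{-\beta\Phi(-z)^2},\qquad\frac{2}{1+e^{\beta\Phi(-z)}},\tag{3.10}$$
with $\beta\ge0$ unknown. If $\beta$ has a known upper bound, each family is regular and violates (A), so Theorem 9 applies. Without such a bound there is no smallest member. The appendix treats this case separately.

**Proposition 11.** *If $U$ is standard normal, each family in (3.10) admits finite confidence sets for $\theta$ and $\tau$.*

A finite diameter can still have infinite expectation. Our last result determines its best possible tail in Hedges' model when $U$ has a density $g$ with
$$|u|g(u)\le\nu S(u)\quad\text{for all }u.\tag{3.11}$$
This holds for Student's *t* with $d\le\nu$ degrees of freedom. Indeed, $g(uv)\ge v^{-d-1}g(u)$ for $v\ge1$, and integrating over $v$ gives $S(u)\ge S(|u|)\ge|u|g(u)/d$.

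**Theorem 12.** *Consider Hedges' model, and fix $N$, $\sigma_1,\dots,\sigma_N$, $\alpha$ and $\nu$.*

*(i) There is one confidence interval for $\theta$ that has level $\alpha$ for every $U$ satisfying (3.11) and is finite almost everywhere. If also $P(|U|>r)=O(1/r)$, then $P(D>r)=O(r^{-N})$ for every $P$ in the model.*

*(ii) For every $U$, every confidence set for $\theta$ and every $P$ in the model, $\liminf_{r\to\infty}r^NP(D\ge r)>0$.*

The proof is in the appendix. For Student effect sizes with $1\le d\le\nu$, it follows that $ED^s<\infty$ is attainable exactly when $s<N$. In particular, a finite expected diameter is attainable exactly when $N\ge2$. Part (ii) adapts a phenomenon known for one truncated normal observation, where Kivaranovic and Leeb (2021) proved infinite expected length for the standard interval, and Hoff and Tokdar (2025) for arbitrary conditionally valid sets.

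## 4 Remarks

Formula (3.6) describes the ridge of the likelihood as the curve $(\theta,\tau)\propto(-uh(u),h(u))$. For normal effect sizes this is the ridge $\tau\propto|\theta|^{1/2}$ discussed by Moss (2022). For Laplace effect sizes $\tau$ is constant along the ridge, and for lognormal effect sizes $\tau\to0$. A prior bound on the heterogeneity does not remove the problem in the last two cases.

The converse needs some regularity, as heavy tails alone are not enough. Let $U$ take the values $0<a_1<a_2<\cdots$ with $P(U>a_j)/P(U\ge a_j)\to0$. In Hedges' model, (3.1) holds for $\mu=\tau(U-a_j)$ when $j$ is large and fixed and $\tau\to\infty$. The model is then in the Gleser–Hwang class, however fast the $a_j$ grow.

In Hedges' model with continuous $S$, one study below the lowest cutoff makes the set of Lemma 7 finite, outside a null set. Its factor in the likelihood is at most $E\phi_{\sigma_i}(x_i-\mu)$, which tends to $0$ as $|\theta|+\tau\to\infty$. The other factors are bounded by Lemma 8.

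Moss recommends priors as a remedy. Theorem 12 shows that Student effect sizes are a frequentist alternative, provided the degrees of freedom are bounded. The bound is necessary, since a confidence set that is valid for all degrees of freedom is valid for their normal limit. Our intervals are built to prove existence and are very conservative. We have not addressed how short they can be made in practice.

## Appendix

*Proof of Lemma 4.* Take $\sigma=\max_i\sigma_i$, and $\eta$ so small that $N\eta/W(0)<1-\alpha$. Let $P_n$ have parameters $(\theta_n,\tau_n,w)$. By (2.2), $x_i$ can be generated by drawing $m_i$ from the law proportional to $W(m/\sigma_i)P(\mu_n\in dm)$, and then drawing from $f_{\sigma_i}(\cdot\mid m_i)$.

We have $EW(\mu_n/\sigma_i)\ge W(0)P(\mu_n\ge0)$, and $W(m/\sigma_i)\le W(m/\sigma)$ for $m<0$. So (3.1) shows that $|m_i|>R$ has probability at most $\eta/W(0)$. The function
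$$G(x)=\prod_{i=1}^N\sup_{|m|\le R}f_{\sigma_i}(x_i\mid m)$$
is integrable and does not depend on $n$. For any confidence set,
$$1-\alpha\le P_n(D\ge|\theta_n|)\le\frac{N\eta}{W(0)}+\int_{D\ge|\theta_n|}G.$$
Dominated convergence gives $\int_{D=\infty}G>0$. Since $w$ has minimal support, every density in the model is positive wherever $G$ is. Thus $P(D=\infty)>0$ for all $P$. For $\tau$, replace $|\theta_n|$ by $\tau_n$. ∎

The next proof compares the quantiles with a smooth sequence at a point of contact. The device is similar to the construction of Pólya peaks (Bingham et al., 1987, Section 2.5).

*Proof of Lemma 5.* Since $\Lambda>H(0)$, we have $0<u_1\le u_2\le\cdots$. We first find a strictly increasing sequence $v_j\to\infty$ and a $c\in(0,1]$ such that
$$\liminf_j\frac{u_j}{v_j}=0,\qquad v_j-v_{j-l}\ge c\,l^{1/p}(v_{j+1}-v_j)\quad(1\le l<j).\tag{A.1}$$

Suppose $p>1$. There are $\epsilon>0$ and arbitrarily large $u$ with $H(u)\ge\epsilon(\log u)^q$. For such $u$ and $j=\lfloor\epsilon(\log u)^q/\Lambda\rfloor$,
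$$u_j\le u\le\exp\{((j+1)\Lambda/\epsilon)^{1/q}\}.$$
So $v_j=\exp(aj^{1/q})$, with $a=2(\Lambda/\epsilon)^{1/q}$, has the first property. By the concavity of $t^{1/q}$,
$$v_{j+1}-v_j\le ae^aj^{-1/p}v_j,\qquad v_j-v_{j-l}\ge\tfrac12\min\{1,(a/q)\,l\,j^{-1/p}\}\,v_j.$$
The ratio of the second difference to the first is at least a constant times $\min(j^{1/p},l)\ge l^{1/p}$. This is the second property.

Suppose $p=1$, and assume without loss that $\epsilon\le1$ in (3.2). The same argument gives $u_j=O(j^{1/\epsilon})$ along a subsequence. Take $v_j=j^a$ with $a=2/\epsilon$. Then (A.1) holds, because $v_j-v_{j-l}\ge lj^{a-1}$ and $v_{j+1}-v_j\le a(2j)^{a-1}$.

If $\limsup H(u)/u=\infty$, then for every $B>0$ we have $u_{\lfloor Bu\rfloor}\le u$ for arbitrarily large $u$. In this case we take $v_j=j$ and $c=1$ instead, whatever $p$ is.

Now let $t>0$. By (A.1) there is a $J$ with $u_J-tv_J<u_1-tv_1$. Let $j$ maximize $u_j-tv_j$ over $1\le j\le J$, and put $s=t(v_{j+1}-v_j)$. Then $j<J$, and maximality gives
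$$u_{j+1}-u_j\le s,\qquad u_j-u_{j-l}\ge t(v_j-v_{j-l})\ge c\,l^{1/p}s.$$
This is (3.3). It also follows that
$$\frac{u_j}{s}\ge\max\left\{c(j-1)^{1/p},\ \frac{u_1}{t(v_{j+1}-v_j)}\right\}.$$
As $t\to0$, the right side tends to infinity uniformly in $j$. When $v_j=j$, we have $s=t\to0$. ∎

*Proof of Lemma 7.* Fix a positive probability density $f_0$ on $\mathbb R^N$. For $r=1,2,\dots$, let $\ell_r$ be the essential supremum of the joint densities with $|\theta|\ge r$. That is, $\ell_r$ is the supremum of a countable subfamily, chosen so that it dominates each member of the family almost everywhere. By assumption $\ell_r\to0$ almost everywhere, so
$$D=\inf\{r:\ell_r\le\alpha f_0\}$$
is measurable and finite almost everywhere.

Reject $t$ when $|t|\ge D$. Let $f$ be the true joint density. If the true $\theta$ is rejected, then $\ell_r\le\alpha f_0$ for some $r\le|\theta|$, and so $f\le\alpha f_0$ outside a null set. The probability of rejection is therefore at most $\alpha\int f_0=\alpha$. The argument for $\tau$ is identical. ∎

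*Proof of Lemma 8.* Take $\delta$ and $C$ from Definition 1 at $z=x/\sigma$. Since $w$ is non-decreasing,
$$W(m/\sigma)\ge w(z-\delta)\int_{x-\sigma\delta}^{x-\sigma\delta/2}\phi_\sigma(y-m)\,dy.$$
Hence, for all $w\in\mathcal W$,
$$f_\sigma(x\mid m)\le\frac{C\phi_\sigma(x-m)}{\int_{x-\sigma\delta}^{x-\sigma\delta/2}\phi_\sigma(y-m)\,dy},$$
which tends to $0$ as $m\to-\infty$. We also have $f_\sigma(x\mid m)\le\phi_\sigma(x-m)/W_*(m/\sigma)$, which is locally bounded and tends to $0$ as $m\to\infty$.

Thus $f_\sigma(x\mid m)$ is bounded in $(m,w)$, and the first claim follows from (2.2). Choose $R$ such that $f_\sigma(x\mid m)\le\epsilon$ for all $|m|>R$ and all $w$. The event $|\mu|>R$ then contributes at most $\epsilon$ to (2.2). On its complement, use $f_\sigma(x\mid\mu)W(\mu/\sigma)\le1/\sigma$ in the numerator and $W\ge W_*$ in the denominator. ∎

*Proof of Proposition 11.* Each function in (3.10) satisfies $e^{-\beta\chi}\le w\le\min(1,2e^{-\beta\chi})$, where $\chi(z)$ is $\Phi(-z)$ or $\Phi(-z)^2$. Fix $x$ and $\sigma$. Put $s^2=\tau^2+\sigma^2$ and $a=|x-\theta|/s$, and write $f$ for the density (2.2) at $x$. Since $e^{-\beta}\le w\le1$,
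$$f\le s^{-1}e^{\beta-a^2/2}.$$
The denominator of (2.2) is at least $w((x+1)/\sigma)\int_{x+1}^{x+2}\phi_s(y-\theta)\,dy$. On this interval, $\phi_s(x-\theta)/\phi_s(y-\theta)\le\exp(2a/\sigma+2/\sigma^2)$. Therefore
$$f\le Ce^{-c\beta+2a/\sigma},$$
where $C=2e^{2/\sigma^2}$ and $c=\chi(x/\sigma)-\chi((x+1)/\sigma)>0$. Multiplying by the $c$th power of the first bound eliminates $\beta$:
$$f^{1+c}\le Cs^{-c}\exp(2a/\sigma-ca^2/2).$$
If $|\theta|+\tau\to\infty$, then $a+s\to\infty$ and the right side tends to $0$. Now apply Lemma 7. ∎

*Proof of Theorem 12.* (i) Let $d_i(x)=\min_{1\le l<K}|x-\sigma_ic_l|$ be the distance to the nearest cutoff. Take $L\ge4$ larger than all finite $|\sigma_ic_l|$. We use the interval $[-D,D]$, where
$$D=L\min_{1\le i\le N}\max\{L,\ |x_i|,\ 1/d_i(x_i)\}.$$
Put $r=|\theta|$. The interval can miss $\theta$ only if $r>L^2$ and some $x_i$ lies in
$$B_i=\{x:|x|<r/L,\ d_i(x)>L/r\}.$$
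It suffices to show that $P(x_i\in B_i)\to0$ as $L\to\infty$, uniformly over $r>L^2$, $\tau$, $w$ and $U$. We drop the index $i$.

With $\rho_{K+1}=0$, we have $w(z)=\sum_{l=1}^K(\rho_l-\rho_{l+1})1[z\ge c_l]$. The law of a published estimate is therefore a mixture of the laws of $X$ given $X\ge a$, for $a=\sigma c_1,\dots,\sigma c_K$. So it is enough to bound $P(X\in B\mid X\ge a)$. Note that $a=-\infty$ or $|a|\le r/4$. Write $\epsilon_L=\Phi(-L^2/4\sigma)$.

First condition on $\mu=m\le-r/2$. If $a=-\infty$, then $X\in B$ requires $\sigma Z>r/4$, which has probability at most $\epsilon_L$. If $a$ is finite, then $X\in B$ and $X\ge a$ require $X>a+L/r$. The hazard rate of $X$ above $a$ is at least $(a-m)/\sigma^2\ge r/4\sigma^2$. In both cases we obtain
$$P(X\in B,\ X\ge a,\ \mu\le-r/2)\le(\epsilon_L+e^{-L/4\sigma^2})P(X\ge a).$$

Next put $T=P(\mu>-r/2)$. If $\tau>0$, then (3.11) bounds the density of $\mu$ at $m\in[-r/2,r/2]$ by
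$$\frac{\nu P(\mu>m)}{|m-\theta|}\le\frac{2\nu}{r}P(\mu>m).$$
The density is thus at most $2\nu T/r$ on this interval, and integrating the differential inequality gives $P(\mu>r/2)\ge e^{-2\nu}T$. Both conclusions also hold for $\tau=0$, when the interval has no mass. It follows that $P(X\ge a)\ge e^{-2\nu}T/2$.

Given $Z$ with $|\sigma Z|\le r/4$, the event $X\in B$ confines $\mu$ to a subinterval of $[-r/2,r/2]$ of length $2r/L$. Hence $P(X\in B,\ \mu>-r/2)\le T(4\nu/L+2\epsilon_L)$. Altogether,
$$P(X\in B\mid X\ge a)\le\epsilon_L+e^{-L/4\sigma^2}+2e^{2\nu}(4\nu/L+2\epsilon_L).$$
Fix $L$ so that this is at most $\alpha/N$ for every $\sigma_i$. The interval then has level $\alpha$.

Now fix the true parameters and let $r\to\infty$. The event $D>r$ requires $|x_i|>r/L$ or $d_i(x_i)<L/r$ for every $i$. The density of $x_i$ is at most a constant times the density of $\mu+\sigma_iZ$, which is bounded. If $P(|U|>r)=O(1/r)$, each of these $N$ independent events has probability $O(1/r)$.

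(ii) Take $\theta=-r$, $\tau=0$ and $w=w_*$. Each $x_i$ is then a normal variable with mean $-r$, truncated below at $\sigma_ic_1$. For large $r$ its density is at most $Cr$, and the probability of the cube $Q=\prod_i[\sigma_ic_1,\sigma_ic_1+1]$ tends to $1$.

The value $-r$ is accepted with probability at least $1-\alpha$. So, for large $r$, the set $Q\cap\{D\ge r\}$ has Lebesgue measure at least $\frac12(1-\alpha)(Cr)^{-N}$. Every joint density in the model is bounded away from zero on $Q$, and the claim follows. ∎
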